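# The Price of Contrast in Learning Elliptic Solution Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Solution operators of elliptic equations can be learned from polylogarithmically many input–output pairs, with constants that depend on the contrast of the coefficient. Here the cost is determined when the contrast is unrestricted. In every dimension $d\ge3$, and for data of any sufficiently fine but finite precision, accuracy $\varepsilon$ in operator norm takes $\varepsilon^{-2d/(d+4)}$ pairs, up to logarithmic factors. In three dimensions the optimal exponent is $6/7$, whereas low-rank approximation gives $3/2$. A polynomial lower bound already holds at polynomial contrast. Both bounds rest on comparing resolvents. For the lower bound, highly conducting regions are collapsed to the nodes of a dense weighted graph. For the upper bound, a shifted resolvent is learned as a Markov matrix, with a nearly optimal number of matrix–vector products.

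## 1 Introduction

Operator learning seeks to recover, from examples, the map that sends the forcing term of a differential equation to its solution. Its model problem is $-\nabla\cdot(a\nabla u)=f$ with an unknown rough coefficient $a$. The central notion is **data efficiency**: how many pairs $(f,u)$ determine the solution operator to accuracy $\varepsilon$? In three dimensions, Boullé & Townsend (2023) obtained a bound of roughly $\varepsilon^{-6}$. Schäfer & Owhadi (2024) reduced this to $O(\log^{d+1}(1/\varepsilon))$ in dimension $d$, and Boullé, Halikias & Townsend (2023) proved a polylogarithmic bound with randomized forcing terms.

The constants in these guarantees depend on the **contrast**, the ratio of the largest to the smallest conductivity. In fractured rock or fibre composites this ratio spans many orders of magnitude. Bebendorf (2016) removes the contrast from low-rank approximations of Green's functions, but measures the error in coefficient-dependent norms. In operator norm, the best contrast-free guarantee we know of comes from global low-rank approximation (Halko et al., 2011) and needs about $\varepsilon^{-d/2}$ pairs. These works leave two questions open. Is polylogarithmic learning possible uniformly in the contrast? If not, what is the optimal rate?

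We settle both for $d\ge3$ and data of finite precision. The guiding idea comes from Koke (2023), who studied the stability of graph convolutional networks using tools of Post (2012). When edge weights diverge, Laplacians become useless for comparison, but their resolvents stay controlled. A strongly connected subgraph then acts as one node, and energy-minimizing extensions relate the two descriptions. We use this mechanism to hide a complete weighted graph inside a continuous medium. We also use the boundedness of resolvents to build a learner that is unaffected by large conductivities.

Two further lines of work are close to ours. Camar-Eddine & Seppecher (2002) showed that thin conducting fibres produce non-local Dirichlet forms as limits of three-dimensional diffusions. Our construction is a quantitative, norm-resolvent relative of theirs. On the algorithmic side, Jambulapati et al. (2023) recover Laplacians and M-matrices from their inverses, with a polynomial dependence on the accuracy that they do not optimize. Amsel et al. (2025) study the query complexity of general matrix families in Frobenius norm. Our exponent requires the optimal dependence on the accuracy in operator norm.

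Section 2 fixes the model and states the main result. Section 3 solves the corresponding problem on graphs. Sections 4 and 5 transfer the upper and the lower bound to elliptic equations. Proofs are in the appendices.

## 2 Operator Learning via Resolvents and Energy Forms

All spaces are real and $\Omega=(0,1)^d$. Unmarked norms are $L^2$, Euclidean or operator norms. Constants $c,C>0$ depend only on $d$ and may change between occurrences.

**Coefficients:** Let $\mathscr A_\Lambda$ be the set of measurable symmetric matrix fields on $\Omega$ with $I\preceq a\preceq\Lambda I$. The energy form of $a$ is $\mathcal E_a(u)=\int\nabla u\cdot a\nabla u$ on $H^1_0(\Omega)$.

**Solution Operators:** Let $L_a=-\nabla\cdot a\nabla$ with Dirichlet conditions. Its inverse $G_a$ satisfies
$$\langle f,G_af\rangle=\max_{u\in H_0^1}\ 2\langle f,u\rangle-\mathcal E_a(u).\tag{1}$$
For $1/h\in\mathbb N$, let $P_h$ average over the cubes of the grid of side $h$. Poincaré's inequality gives $\|(I-P_h)u\|\le(h/\pi)\|\nabla u\|$ and $\|u\|\le\|\nabla u\|$ on $H^1_0$. Inserting these into (1) yields, for every $\Lambda$,
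$$0\preceq G_a\preceq I,\qquad \|(I-P_h)G_a(I-P_h)\|\le h^2/\pi^2.\tag{2}$$

**Resolvents:** For $\omega>0$ the operator
$$\omega(\omega+L_a)^{-1}=I-(I+\omega G_a)^{-1}\tag{3}$$
is self-adjoint. By the weak maximum principle it preserves the set $\{0\le f\le1\}$, again for every $\Lambda$.

**Learners:** An *$\eta$-accurate solver* answers a query $f\in L^2$ with some $u$ satisfying $\|u-G_af\|\le\eta\|f\|$. A learner may choose its queries adaptively and at random. It outputs a bounded operator $\widehat G$.

**Definition 2.1.** Let $m(\varepsilon,\eta,\Lambda)$ be the least number of queries with which some learner achieves $\|\widehat G-G_a\|\le\varepsilon$ with probability at least $2/3$, for every $a\in\mathscr A_\Lambda$ and every $\eta$-accurate solver.

Theorems 4.1 and 5.4 below combine into our main result:

**Theorem 2.2.** *For $d\ge3$ there are $r,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $0<\eta\le\varepsilon^r$,*
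$$c\,\varepsilon^{-\frac{2d}{d+4}}\ \le\ \sup_{\Lambda<\infty}m(\varepsilon,\eta,\Lambda)\ \le\ C\left(\frac{\log^2(1/\varepsilon)}{\varepsilon}\right)^{\frac{2d}{d+4}}.$$

The constants do not depend on $\eta$, so no finite increase in precision lowers the exponent. Unlike $d/2$, the exponent stays below $2$ in all dimensions.

## 3 Learning Resolvents on Graphs

For weights $w_e\ge0$ on pairs $e=\{i,j\}$, define the graph Laplacian by $x^\top\Delta_wx=\sum_ew_e(x_i-x_j)^2$. Let $\mathscr M$ be the set of symmetric $M\times M$ matrices with non-negative entries and row sums at most one. Its elements have norm at most one. It is convex and contains $(I+\Delta_w)^{-1}$ for every graph on $M$ nodes, however large the weights.

**Theorem 3.1.** *Let $M\ge3$ and $1/M\le\theta\le1$. Suppose that products $Ax$ with an unknown $A\in\mathscr M$ are available with error at most $\nu\|x\|$, where $\nu\le c\theta^2/(M\log M)$. Then $C\theta^{-2}\log^3M$ products suffice to find $\widehat A\in\mathscr M$ with $\|\widehat A-A\|\le\theta$, with probability at least $1-1/M$.*

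Appendix B contains the proof. The algorithm estimates a high power of the current error matrix with random probes. The row-sum constraint makes a crude entrywise estimate sufficient for a descent step.

The factor $\theta^{-2}$ is unavoidable. Appendix C proves this in the form needed later:

**Theorem 3.2.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $N\ge2$, and let $K$ be a known positive definite $N\times N$ matrix with $\|K\|\le\kappa$. Suppose an algorithm uses $m$ exact products with $(K+\Delta_w)^{-1}$, and estimates this matrix to within $c_1/(\kappa\sqrt N)$ with probability at least $2/3$ whenever*
$$\frac{\kappa}{2N}\le w_e\le\frac{3\kappa}{2N}\quad\text{for all }e.\tag{4}$$
*Then $m>N/2-1$.*

Take $K=I$, $\kappa=1$ and $N=\lfloor(c_1/\theta)^2\rfloor$, and leave the other nodes isolated. It follows that, for small $\theta\ge M^{-1/2}$, learning the resolvent of an arbitrary weighted graph takes between $c\theta^{-2}$ and $C\theta^{-2}\log^3M$ products.

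## 4 Learning at Arbitrary Contrast

A direct application of Theorem 3.1 would cost about $\varepsilon^{-2}$ queries. To do better, we first spend $h^{-d}$ queries on a coarse grid. By (2), the part of $G_a$ that remains unknown has norm at most of order $h^2$. It therefore only has to be learned to relative accuracy $\theta\approx\varepsilon/h^2$.

This remainder need not be a Markov operator, but it can be recovered from the resolvent (3) at $\omega=h^{-2}$. The coarse data also provide a preconditioner, with which one application of this resolvent costs logarithmically many queries. Balancing $h^{-d}$ against $\theta^{-2}=h^4/\varepsilon^2$ leads to the following result, proved in Appendix D.

**Theorem 4.1.** *For each $d\ge1$ there are $r\ge1$ and $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $\eta\le\varepsilon^r$ and every $\Lambda$,*
$$m(\varepsilon,\eta,\Lambda)\le C\big(\log^2(1/\varepsilon)/\varepsilon\big)^{2d/(d+4)}.$$
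*The learner does not need to know $\Lambda$.*

## 5 Hardness at High Contrast: Collapsing Conductors

Picture $N$ metal blocks in a poorly conducting medium. Every pair is joined by a thin wire that contains a tiny resistor. Each block, together with its half-wires, has an almost constant potential and acts as one node. An experiment then reveals about $N$ numbers, while about $N^2/2$ resistances are unknown. For $d\ge3$ the wires can avoid one another, and thin wires leak little current into the medium. Section 5.1 makes this precise, and Section 5.2 derives the lower bound.

### 5.1 General Construction

Let $d\ge3$ and $n\ge2$, and set
$$N=n^d,\qquad b=\frac1{2n+1},\qquad \ell=\frac{b}{3N^2}.$$
Distances in $\Omega$ are taken in the maximum norm.

**Terminals:** Divide $\overline\Omega$ into blocks $b(z+[0,1]^d)$ with $z\in\{0,\dots,2n\}^d$. The blocks whose indices are all odd are the terminals $T_1,\dots,T_N$.

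**Wires:** Give the pairs $e=\{i,j\}$ distinct offsets $t_e\in\ell\mathbb Z\cap(b/3,2b/3)$. For each pair, choose a shortest chain of face-adjacent blocks from $T_i$ to $T_j$ with no terminal in between. The wire $\gamma_e$ is the polygonal path through the points $bz+t_e(1,\dots,1)$ of these blocks. Let $p_e\in\gamma_e$ lie at distance $\ell/2$ before the second of these points.

Every point of $\gamma_e$ has at least $d-1$ coordinates congruent to $t_e$ modulo $b$. Since $2(d-1)>d$, different wires are disjoint.

**Conductors and Resistors:** Call $\rho>0$ *admissible* if $\rho^{3/4}\le\ell/8$ and $\ell/(2\rho)\in\mathbb N$. Set
$$\mathcal S=\bigcup_iT_i\cup\bigcup_e\gamma_e,\qquad \mathcal N=\mathcal S+(-\rho,\rho)^d,\qquad \Gamma_e=p_e+(-\rho,\rho)^d.$$
Removing the closed resistors $\overline{\Gamma_e}$ splits $\mathcal N$ into $N$ connected conductors $B_i\supset T_i$. With $B=\bigcup_iB_i$, define the scalar coefficient
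$$a_w=1+\rho^{-2d-1}\mathbf 1_B+\sum_e\alpha_e\mathbf 1_{\Gamma_e},\qquad \alpha_e=w_e(2\rho)^{2-d}.$$

**Identification Operators:** Let $V\subset H^1_0(\Omega)$ consist of the functions that are constant on each $B_i$ and affine on each $\Gamma_e$. The constants form the vector of *node values*.

**Definition 5.1.** For $x\in\mathbb R^N$, let $Jx$ minimize $\|\nabla u\|$ among all $u\in V$ with node values $x$. Define the capacitance matrix $K$ by $x^\top Kx=\|\nabla Jx\|^2$. Let $\widetilde J:L^2(\Omega)\to\mathbb R^N$ take averages over the terminals.

The map $J$ is linear and $K$ is positive definite. Moreover $\widetilde JJ=I$ and $\|\widetilde J\|=b^{-d/2}$. None of these objects depends on $w$. The next two results are proved in Appendix E.

**Lemma 5.2.** *For admissible $\rho$, every $x\in\mathbb R^N$ occurs as a vector of node values, and $\|K\|\le C(b^{d-2}+N\zeta)$. Here $\zeta=1/\log(1/\rho)$ if $d=3$, and $\zeta=\rho^{1/2}$ if $d\ge4$.*

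**Theorem 5.3.** *Let $\rho$ be admissible. There is an operator $G^0$, independent of $w$ and with $\widetilde JG^0=0$, such that the following holds whenever $\rho^{1/2}\le w_e\le\rho^{-1/2}$ for all $e$. We have $1\le a_w\le2\rho^{-2d-1}$, and*
$$G^V_w:=G^0+J(K+\Delta_w)^{-1}J^*$$
*satisfies*
$$\|G_{a_w}-G^V_w\|\le C\rho^{1/4},\qquad \|\nabla(G_{a_w}-G_w^V)f\|\le C\rho^{1/8}\|f\|.$$
*Here $J^*$ is the adjoint with respect to $L^2(\Omega)$.*

### 5.2 Consequences for Learning

By Theorem 5.3, one product with a graph resolvent suffices to answer any query to high precision. Theorem 3.2 then gives the following (Appendix F).

**Theorem 5.4.** *Let $d\ge3$ and $0<\eta\le\varepsilon\le\varepsilon_0(d)$.*

1. *If $d\ge4$ and $\Lambda\ge\eta^{-C}$, then $m(\varepsilon,\eta,\Lambda)\ge c\,\varepsilon^{-2d/(d+4)}$.*
2. *If $d=3$ and $\Lambda\ge\max\{\eta^{-C},\exp(C\varepsilon^{-8/7})\}$, then $m(\varepsilon,\eta,\Lambda)\ge c\,\varepsilon^{-6/7}$.*
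3. *If $d=3$ and $\Lambda\ge\eta^{-C}$, then $m(\varepsilon,\eta,\Lambda)\ge c\,\varepsilon^{-2/5}$.*

*These bounds hold for scalar, piecewise constant coefficients of known geometry. They persist if the solver must satisfy $\|\nabla(u-G_af)\|\le\eta\|f\|$.*

The solver used in the proof simply returns the Galerkin solution in $V$. Now fix any $r\ge1$, and take $\eta=\varepsilon^r$ and $\Lambda=\eta^{-C}$. The theorem shows that no learner tolerating polynomially small solver errors can manage with $(\Lambda/\varepsilon)^{o(1)}$ queries. In a bound $F(\Lambda)\operatorname{polylog}(1/\varepsilon)$ for such a learner, $F$ must grow at least like a power of $\Lambda$.

## 6 Discussion

For $d\ge3$, the contrast-free cost of learning an elliptic solution operator was determined up to logarithmic factors. The exponent balances the number of coarse cells against the cost of learning a dense graph on those cells. High-contrast media can realize such graphs, and the Markov property of the resolvent ensures that they are no harder to learn.

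Three cases are not settled here. The lower bound needs $\eta>0$ and says nothing about exact data. For $d=3$ at merely polynomial contrast, the exponent is only located in $[2/5,6/7]$. For $d=2$, Theorem 4.1 gives the exponent $2/3$, but we have no matching lower bound. Planar wires cannot avoid one another, and limits of planar diffusion energies remain local (Briane & Casado-Díaz, 2007).

## A Some Standard Tools

**Schatten Norms:** Write $\|\cdot\|_p$ for the Schatten norm and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. For $p\ge2$, Ball, Carlen & Lieb (1994) prove
$$\tfrac12\big(\|D+E\|_p^2+\|D-E\|_p^2\big)\le\|D\|_p^2+(p-1)\|E\|_p^2.$$
Thus $t\mapsto\|D+tE\|_p^2-(p-1)t^2\|E\|_p^2$ is concave and lies below its tangent at zero. For even $p$ and symmetric $D\ne0$ and $E$, this gives
$$\|D+E\|_p^2\le\|D\|_p^2+2\|D\|_p^{2-p}\langle D^{p-1},E\rangle+(p-1)\|E\|_p^2.\tag{5}$$

**Concentration:** Let $g_1,\dots,g_s$ be independent uniform sign vectors, let $u,v$ be fixed, and let $0<\tau\le1$. Bernstein's inequality for sub-exponential variables gives
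$$\Pr\Big[\Big|\frac1s\sum_t\langle u,g_t\rangle\langle v,g_t\rangle-\langle u,v\rangle\Big|>\tau\|u\|\|v\|\Big]\le2e^{-cs\tau^2}.\tag{6}$$
Next, let $\Xi$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent and uniform on $[-1,1]$. Then $\|\Xi\|\le C_1\sqrt N$ with probability at least $0.9$, for an absolute constant $C_1$. Both facts follow from Vershynin (2018, Sections 2.7, 2.8 and 4.4).

**Extension:** Suppose the boundary of an open set $\mathcal N\subset\mathbb R^d$ is covered by open sets such that:

- the ball of radius $\rho/2$ around each boundary point lies in one of them;
- no point lies in more than $2^d$ of them;
- in each, $\mathcal N$ coincides with a rotated epigraph of a $C$-Lipschitz function.

Stein (1970, Chapter VI, Theorem 5), applied after rescaling by $1/\rho$, extends every $v\in H^1(\mathcal N)$ to some $\bar v\in H^1(\mathbb R^d)$ with
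$$\|\nabla\bar v\|^2+\rho^{-2}\|\bar v\|^2\le C\big(\|\nabla v\|^2_{\mathcal N}+\rho^{-2}\|v\|^2_{\mathcal N}\big).\tag{7}$$
A set in the subscript denotes the $L^2$ norm on that set.

## B Proof of Theorem 3.1

Let $p$ be the least even integer with $p\ge\max\{4,\log M\}$, so that $M^{1/p}\le3$. By the choice of $c$ we may assume $\nu\le\theta^2/(256pM)$.

We run a conditional gradient method on shrinking balls, a restart scheme taken from Lan (2013). A phase of radius $r\in(\theta,3]$ starts from $W_0\in\mathscr M$ with $\|A-W_0\|_p\le r$ and halves this bound. The first phase has $W_0=0$ and $r=3$. The set
$$\mathscr M_r=\{F\in\mathscr M:\|F-W_0\|_p\le r\}$$
is convex and compact, contains $A$, and has diameter at most $2r$ in $\|\cdot\|_p$.

**One Step:** Given $W\in\mathscr M_r$, put $D=A-W$. Draw $s=\lceil Cr^{-2}\log M\rceil$ fresh sign vectors and consider
$$Y=\frac1s\sum_t(D^{p/2}g_t)(D^{p/2-1}g_t)^\top.$$
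Repeated multiplication by $D$ yields an inexact version $\widehat Y$ from $sp/2$ products with $A$. Let $F$ maximize $\langle\widehat Y,F\rangle$ over $\mathscr M_r$. Replace $W$ by $W+\beta(F-W)$, where $\beta=1/(64p)$.

**Sampling Error:** Put $\xi=\|D\|_p$ and assume for now that $\xi\ge r/8$. Let $u_i$ and $v_j$ be the rows of $D^{p/2}$ and $D^{p/2-1}$. Condition on the past. By (6) and a union bound, with probability at least $1-M^{-C'}$,
$$|Y_{ij}-(D^{p-1})_{ij}|\le\tfrac r{48}\|u_i\|\|v_j\|\quad\text{for all }i,j.$$
Here $C'$ can be made as large as desired through the constant in $s$. Every $F'\in\mathscr M$ is entrywise non-negative and has norm at most one. Therefore
$$|\langle Y-D^{p-1},F'\rangle|\le\tfrac r{48}\sum_{i,j}F'_{ij}\|u_i\|\|v_j\|\le\tfrac r{48}\big(\operatorname{tr}D^p\cdot\operatorname{tr}D^{p-2}\big)^{1/2}\le\tfrac r{16}\xi^{p-1}.$$
The last step uses Hölder's inequality $\operatorname{tr}D^{p-2}\le M^{2/p}\xi^{p-2}$.

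**Solver Error:** By induction, the computed value of $D^kg_t$ has error at most $((\xi+\nu)^k-\xi^k)\sqrt M$. Since $p\nu\le\xi$, the trace norm of $\widehat Y-Y$ is at most
$$M\big((\xi+\nu)^{p-1}-\xi^{p-1}\big)\le2pM\nu\,\xi^{p-2}\le\tfrac r{16}\xi^{p-1}.$$
Together, the two estimates give $|\langle\widehat Y-D^{p-1},F'\rangle|\le r\xi^{p-1}/8$ for all $F'\in\mathscr M$.

**Descent:** We have $\langle\widehat Y,F\rangle\ge\langle\widehat Y,A\rangle$ and $\langle D^{p-1},A-W\rangle=\xi^p$. Hence
$$\xi^{2-p}\langle D^{p-1},F-W\rangle\ge\xi^2-\frac{r\xi}4\ge\frac{\xi^2}2-\frac{r^2}{32}.$$
By (5), the new error $\xi_+$ satisfies
$$\xi_+^2\le(1-\beta)\xi^2+\frac{\beta r^2}{16}+4p\beta^2r^2=(1-\beta)\xi^2+\frac{\beta r^2}8.$$
If instead $\xi<r/8$, the triangle inequality gives $\xi_+\le r/8+2\beta r\le r/4$. Induction over both cases shows that the squared error after $t$ steps is at most $(1-\beta)^tr^2+r^2/8$. After $192p$ steps it is at most $r^2/4$, which completes the phase.

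**Cost:** A phase uses $O(r^{-2}\log^3M)$ products. We stop once the radius is at most $\theta$, so the costs sum geometrically to $O(\theta^{-2}\log^3M)$. There are $O(\log^2M)$ steps in total, so the failure probability is at most $1/M$ for large $C'$. Finally, $\|\cdot\|\le\|\cdot\|_p$. ∎

## C Proof of Theorem 3.2

We start with a lemma about the uniform matrix $\Xi$ of Appendix A. Its Gaussian conditioning step is standard in query lower bounds; see Simchowitz et al. (2018).

**Lemma C.1.** *An algorithm using at most $N/2$ exact products with $\Xi$ achieves $\|\widehat\Xi-\Xi\|_F\le10^{-3}N$ with probability less than $1/2$.*

*Proof.* We may fix the internal randomness and assume that exactly $\lfloor N/2\rfloor$ linearly independent queries are made.

First let $\Xi$ instead be a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. This space has dimension $q=N(N+1)/2$. Each product reveals the orthogonal projection of $\Xi$ onto a subspace determined by the earlier answers. Conditionally on all answers, the compression of $\Xi$ to the orthogonal complement of the queries is therefore still standard Gaussian. It lives in a space of dimension $q'\ge\max\{q/4,N^2/8\}$.

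The unit ball of $\mathbb R^{q'}$ has volume at most $(2\pi e/q')^{q'/2}$. So the success probability is at most
$$(2\pi)^{-q'/2}(2\pi e/q')^{q'/2}(10^{-3}N)^{q'}\le(10^{-3}\sqrt{8e})^{q'}.$$
The Gaussian entries have variance $1$ or $1/2$, so their densities exceed $1/6$ on $[-1,1]$. The uniform law thus has density at most $3^q\le81^{q'}$ with respect to the Gaussian law. Under the uniform law the success probability is at most $(0.081\sqrt{8e})^{q'}<1/2$. ∎

Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Fix an absolute constant $\sigma>0$ with $\sigma C_1\le1/2$ and $4\sigma+2\sigma^2C_1^2\le1/2$. Define
$$H=K+\kappa\Pi,\qquad E=\frac{\sigma\kappa}N\Pi\Xi\Pi,\qquad Z=H^{-1}-H^{-1}EH^{-1}.$$
One product with $Z$ can be computed from one product with $\Xi$.

**$Z$ Is a Graph Resolvent:** Suppose $\|\Xi\|\le C_1\sqrt N$. Then $\|E\|\le\kappa/2$, so $H-E\succeq K+\kappa\Pi/2\succ0$, and
$$Z^{-1}=H(H-E)^{-1}H=K+\kappa\Pi+E+E(H-E)^{-1}E.$$
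For $y\perp\mathbf 1$ we have
$$y^\top(H-E)^{-1}y\le\sup_x\big(2y^\top\Pi x-\tfrac\kappa2\|\Pi x\|^2\big)=\tfrac2\kappa\|y\|^2.$$
The range of $E$ is orthogonal to $\mathbf 1$, so $\|E(H-E)^{-1}E\|\le2\sigma^2C_1^2\kappa/N$. The entries of $E$ are bounded by $4\sigma\kappa/N$ in absolute value.

It follows that $Z^{-1}-K$ is symmetric, has zero row sums, and has off-diagonal entries in $[-3\kappa/(2N),-\kappa/(2N)]$. Thus it equals $\Delta_w$ for weights satisfying (4).

**Reduction:** Set $c_1=\sigma/4000$ and run the given algorithm on $Z$. With probability at least $0.9\cdot2/3=0.6$ it returns $\widehat Z$ within $c_1/(\kappa\sqrt N)$ of $Z$. Since $E=H-HZH$ and $\|H\|\le2\kappa$,
$$\Big\|\frac N{\sigma\kappa}(H-H\widehat ZH)-\Pi\Xi\Pi\Big\|_F\le\sqrt N\cdot\frac N{\sigma\kappa}\cdot4\kappa^2\cdot\frac{c_1}{\kappa\sqrt N}=10^{-3}N.$$
One more product, $\Xi\mathbf 1$, determines $\Xi-\Pi\Xi\Pi$ exactly. Lemma C.1 now forces $m+1>N/2$. ∎

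## D Proof of Theorem 4.1

Write $G=G_a$ and $L=\log(1/\varepsilon)$, and set
$$h^{-1}=\big\lceil(L^2/\varepsilon)^{2/(d+4)}\big\rceil,\quad \omega=h^{-2},\quad\theta=\frac{\varepsilon\omega}4,\quad \bar h^{-1}=\lceil4/\varepsilon\rceil,\quad M=\bar h^{-d}.$$
For small $\varepsilon$ we have $1/M\le\theta\le1/20$. All parameters lie between fixed powers of $\varepsilon$. Every smallness requirement on $\eta$ below therefore holds for $\eta\le\varepsilon^r$, with $r$ large in terms of $d$.

Put $P=P_h$, $Q=I-P$, $X=I+\omega G$ and $S=X^{-1}$.

**Coarse Queries:** Query the $h^{-d}$ normalized indicators of the coarse cubes. This gives an operator $Y$ with $\|Y-GP\|\le h^{-d/2}\eta$. The self-adjoint operator
$$G_0=Y+Y^*-\tfrac12(PY+Y^*P)$$
is within $3h^{-d/2}\eta$ of $GP+PG-PGP=G-QGQ$. Let $X_0=I+\omega G_0$. By (2), for small $\eta$,
$$\|X-X_0\|\le\tfrac14,\qquad\|(X-X_0)P\|\le3\omega h^{-d/2}\eta.\tag{8}$$
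In particular, $X_0\succeq\frac34I$.

**Applying the Resolvent:** Given $f$, start from $v_0=0$ and iterate
$$v_{t+1}=X_0^{-1}\big(f-\omega(u_t-G_0v_t)\big),$$
where $u_t$ is the solver's answer to $v_t$. Compare this with $Sf=X_0^{-1}(f-(X-X_0)Sf)$. For $\omega\eta\le1/8$, the error $e_t=\|v_t-Sf\|$ obeys
$$e_{t+1}\le\tfrac13e_t+\tfrac43\omega\eta(\|f\|+e_t)\le\tfrac12e_t+\tfrac43\omega\eta\|f\|.$$
Hence $e_t\le(2^{-t}+3\omega\eta)\|f\|$. With $O(L)$ queries we can thus apply $I-S$ to the precision $\nu$ required by Theorem 3.1.

**Learning the Resolvent:** Express $A=P_{\bar h}(I-S)P_{\bar h}$ in the basis of normalized indicators of the fine cubes. By (3) and the maximum principle, $A\in\mathscr M$. Since $I-S=\omega GS$ is self-adjoint, (2) gives
$$\|I-S-A\|\le2\omega\|(I-P_{\bar h})G^{1/2}\|\le\omega\bar h\le\theta.$$
Apply Theorem 3.1 to $A$, and extend $\widehat A$ by zero to $L^2(\Omega)$. With probability at least $2/3$, the self-adjoint operator $\widehat S=I-\widehat A$ satisfies $\|\widehat S-S\|\le2\theta$.

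**Reconstruction:** Inverses of compressions are taken on the range of the projection and extended by zero. The Schur complement identity reads
$$X=XP(PXP)^{-1}PX+(QSQ)^{-1}.\tag{9}$$
Accordingly we output
$$\widehat G=\omega^{-1}\big(X_0P(PX_0P)^{-1}PX_0+(Q\widehat SQ)^{-1}-I\big).$$
By (9) and (2), $(QSQ)^{-1}\preceq QXQ\preceq(1+\pi^{-2})Q$. Hence $QSQ\succeq0.9\,Q$ and $Q\widehat SQ\succeq0.8\,Q$. The two inverses differ by at most $2\theta/0.72\le3\theta$.

For the first term of (9), use (8) together with $\|X\|\le2\omega$, $PXP\succeq P$ and $PX_0P\succeq\frac34P$. Replacing $X$ by $X_0$ changes this term by at most $C\omega^3h^{-d/2}\eta$. Altogether,
$$\|\widehat G-G\|\le3\theta/\omega+C\omega^2h^{-d/2}\eta\le\varepsilon.$$
The number of queries is at most
$$h^{-d}+C\theta^{-2}L^4\le h^{-d}+Ch^4(L^2/\varepsilon)^2\le C(L^2/\varepsilon)^{2d/(d+4)}.\qquad∎$$

## E Collapsing Conductors: Geometry and Proofs

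**The Wires:** Each wire is a simple path along edges of the grid $\ell\mathbb Z^d$. Being disjoint, distinct wires are at distance at least $\ell$.

Each wire has length at most $C$. Indeed, one can step off $T_i$, adjust the block indices one coordinate at a time while keeping some index even, and step onto $T_j$. This takes $O(n)$ steps of length $b$.

Since $t_e\in(b/3,2b/3)$, a segment joining two adjacent blocks stays farther than $b/3$ from all other blocks and from $\partial\Omega$. A wire thus comes within $b/3$ of a terminal only on its first and last segments. The point $p_e$ is farther than $b/4$ from all terminals.

**Extension from $\mathcal N$:** The set $\mathcal S$ is a union of closed faces of the grid $\ell\mathbb Z^d$. To $x\in\mathbb R^d$ assign the face $F(x)=\prod_kF_k$, defined as follows. If $|x_k-t|<\rho$ for some $t\in\ell\mathbb Z$, then $F_k=\{t\}$. Otherwise $F_k$ is the closed grid interval containing $x_k$.

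The face $F(x)$ is at distance less than $\rho$ from $x$, and it is contained in every closed face with this property. Hence $x\in\mathcal N$ if and only if $F(x)\subset\mathcal S$. In particular, moving a coordinate towards its nearest point of $\ell\mathbb Z$ preserves membership in $\mathcal N$.

Consider the cubes $y+(-\rho,\rho)^d$ with $y\in\rho\mathbb Z^d$. In such a cube, $F_k$ can change only at $x_k=y_k$. After reflecting coordinates, $\mathcal N$ therefore agrees there with an open cone at $y$ that is invariant under adding $[0,\infty)^d$. Unless it is empty or all of $\mathbb R^d$, such a cone is a $C$-Lipschitz epigraph in the direction $(1,\dots,1)$.

So (7) applies. After multiplying by a cutoff that equals one on $\mathcal N$ and has gradient $O(1/\rho)$, we may take the extension in $H^1_0(\Omega)$.

### Proof of Lemma 5.2

Choose $\varphi_i:\Omega\to[0,1]$ equal to one within distance $b/8$ of $T_i$, equal to zero beyond distance $b/4$, and with $|\nabla\varphi_i|\le C/b$. The supports are disjoint, so $\bar u=\sum_ix_i\varphi_i$ satisfies $\|\nabla\bar u\|^2\le Cb^{d-2}\|x\|^2$. It remains to correct $\bar u$ along the wires.

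Let $R=\rho^{3/4}$ and $U_e=\gamma_e+(-R,R)^d$. These tubes are disjoint, and $U_e$ meets the support of $\varphi_k$ only if $k\in e$. For $e=\{i,j\}$, the transversal slab of thickness $2\rho$ centred at $p_e$ cuts $U_e$ into two parts. Let $\sigma_e$ equal one on the part leading to $T_i$, equal zero on the other part, and be affine across the slab.

Let $\chi_e$ be the function
$$\frac{\log\big(R/\operatorname{dist}(\cdot,\gamma_e)\big)}{\log(R/\rho)},$$
truncated to $[0,1]$. Define
$$u=\bar u+\sum_{e=\{i,j\}}\chi_e\big(x_i\sigma_e+x_j(1-\sigma_e)-\bar u\big).$$
Within distance $\rho$ of $\gamma_e$, we have $u=x_i\sigma_e+x_j(1-\sigma_e)$. Within distance $\rho$ of $T_k$, all corrections vanish and $u=x_k$. So $u\in V$, with node values $x$.

For $t\le\ell$, the $t$-neighbourhood of $\gamma_e$ has volume at most $Ct^{d-1}$. Summing over dyadic shells gives
$$\|\nabla\chi_e\|^2\le CR^{d-3}/\log(R/\rho)\le C\zeta.$$
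Using $\rho\le b^2$, we also have
$$\|\nabla\sigma_e\|_{U_e}^2\le CR^{d-1}/\rho\le C\zeta,\qquad\|\nabla\varphi_k\|^2_{U_e}\le CR^{d-1}/b^2\le C\zeta.$$
The correction on $U_e$ therefore has Dirichlet energy at most $C\zeta(x_i^2+x_j^2)$. Summing over the disjoint tubes yields
$$x^\top Kx\le\|\nabla u\|^2\le C(b^{d-2}+N\zeta)\|x\|^2.\qquad∎$$

### Proof of Theorem 5.3

The assumptions give $\frac12\rho^{-1/2}\le\alpha_e\le\rho^{-2d-1}$, which proves the bounds on $a_w$. Write $\mathcal E=\mathcal E_{a_w}$ and $G=G_{a_w}$.

**The Collapsed Operator:** Let $V_0\subset V$ consist of the functions vanishing on $\mathcal N$. Each $u\in V$ decomposes as $u_0+Jx$ with $u_0\in V_0$. By minimality, $\nabla Jx$ is orthogonal to $\nabla u_0$. On $\Gamma_e$ we have $|\nabla u|=|x_i-x_j|/(2\rho)$. Hence
$$\mathcal E(u)=\|\nabla u\|^2+x^\top\Delta_wx=\|\nabla u_0\|^2+x^\top(K+\Delta_w)x.\tag{10}$$
Let $G^0$ be the Galerkin solution operator of the Laplacian in $V_0$. It is independent of $w$, and $\widetilde JG^0=0$. By (10), $G_w^V$ is the Galerkin solution operator of $\mathcal E$ in $V$. Its quadratic form is thus given by (1) with the maximum restricted to $V$. In particular, $G_w^V\preceq G$.

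**Approximation from $V$:** We claim that for every $u\in H^1_0$ there is $\tilde u\in V$ with
$$\mathcal E(\tilde u)\le(1+C\rho^{1/4})\mathcal E(u),\qquad\|u-\tilde u\|\le C\rho^{1/4}\mathcal E(u)^{1/2}.\tag{11}$$
Normalize $\mathcal E(u)=1$. Then
$$\|\nabla u\|_B^2\le\rho^{2d+1},\qquad\sum_e\|\nabla u\|^2_{\Gamma_e}\le2\rho^{1/2}.$$
Let $x_i$ be the mean of $u$ on $B_i$. Let $y_{e,i}$ be its mean on the face of $\Gamma_e$ adjoining $B_i$.

Up to a null set, $B_i$ is a face-connected union of at most $\rho^{-d}$ grid cubes of side $\rho$. On such a cube $\square$, the mean of $u$ and its mean over any face differ by at most $C\rho^{1-d/2}\|\nabla u\|_\square$. Sum these bounds along a simple chain of cubes and apply Cauchy–Schwarz. All cube means and face means in $B_i$ then lie within $C\rho^{1-d}\|\nabla u\|_B\le C\rho^{3/2}$ of each other. With Poincaré's inequality on each cube, we obtain
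$$|y_{e,i}-x_i|\le C\rho^{3/2},\qquad\sum_i\|u-x_i\|^2_{B_i}\le C\rho^3.\tag{12}$$

Integrating the axial derivative over $\Gamma_e$ and applying Cauchy–Schwarz gives
$$w_e(y_{e,i}-y_{e,j})^2\le\alpha_e\|\nabla u\|^2_{\Gamma_e}.$$
Also $\sum_ew_e\le N^2\rho^{-1/2}\le\rho^{-3/2}$. By (12) and the triangle inequality,
$$(x^\top\Delta_wx)^{1/2}\le\Big(\sum_e\alpha_e\|\nabla u\|^2_{\Gamma_e}\Big)^{1/2}+C\rho^{3/4}.\tag{13}$$

Define $\lambda$ on $\mathcal N$ to equal $x_i$ on $B_i$ and to interpolate affinely across each $\Gamma_e$. By (13),
$$\|\nabla\lambda\|_{\mathcal N}^2=\sum_ew_e(x_i-x_j)^2/\alpha_e\le C\rho^{1/2}.$$
So $v=u-\lambda\in H^1(\mathcal N)$ satisfies $\|\nabla v\|^2_{\mathcal N}\le C\rho^{1/2}$. The mean of $v$ on one face of $\Gamma_e$ is $y_{e,i}-x_i$, whence
$$\|v\|_{\Gamma_e}^2\le C\rho^2\|\nabla v\|^2_{\Gamma_e}+C|\Gamma_e|\rho^3.$$
Together with (12), this gives $\rho^{-2}\|v\|^2_{\mathcal N}\le C\rho^{1/2}$. By (7), $v$ has an extension $\bar v\in H_0^1(\Omega)$ with $\|\bar v\|\le\|\nabla\bar v\|\le C\rho^{1/4}$.

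Set $\tilde u=u-\bar v$. It equals $\lambda$ on $\mathcal N$, so it lies in $V$. By (10), (13) and the triangle inequality,
$$\mathcal E(\tilde u)^{1/2}\le\Big(\|\nabla u\|^2+\sum_e\alpha_e\|\nabla u\|_{\Gamma_e}^2\Big)^{1/2}+C\rho^{1/4}\le1+C\rho^{1/4}.$$
This proves (11).

**Conclusion:** Apply (11) to $u=Gf$, for which $\mathcal E(u)=\langle f,Gf\rangle\le\|f\|^2$. We find
$$\langle f,G^V_wf\rangle\ge2\langle f,\tilde u\rangle-\mathcal E(\tilde u)\ge\langle f,Gf\rangle-C\rho^{1/4}\|f\|^2.$$
Thus $0\preceq G-G^V_w\preceq C\rho^{1/4}I$. Finally, Galerkin orthogonality gives
$$\|\nabla(G-G^V_w)f\|^2\le\mathcal E\big((G-G^V_w)f\big)=\langle f,(G-G_w^V)f\rangle\le C\rho^{1/4}\|f\|^2.\qquad∎$$

## F Proof of Theorem 5.4

**Parameters:** Let $C_2\ge1$ be twice the constant of Lemma 5.2, enlarged if necessary. In cases 1 and 2 put $\kappa=C_2b^{d-2}$. In case 3 put $\kappa=C_2N$. Choose the largest $n$ with
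$$2\varepsilon b^{-d}\le\frac{c_1}{\kappa\sqrt N}.\tag{14}$$
For small $\varepsilon$ we have $n\ge2$. Since $b\asymp N^{-1/d}$, we get $N\asymp\varepsilon^{-2d/(d+4)}$ in cases 1 and 2, and $N\asymp\varepsilon^{-2/5}$ in case 3.

Next choose an admissible $\rho$ such that:

- the range (4) lies in $[\rho^{1/2},\rho^{-1/2}]$;
- the factors $C\rho^{1/4}$ and $C\rho^{1/8}$ in Theorem 5.3 are at most $\eta$;
- $N\zeta\le b^{d-2}$ in cases 1 and 2, and $\zeta\le1$ in case 3.

The last condition gives $\|K\|\le\kappa$ by Lemma 5.2. Since $N\le C\eta^{-2}$, in cases 1 and 3 all conditions hold once $\rho$ is below a fixed power of $\eta$. Case 2 also requires $\log(1/\rho)\ge N/b$, where $N/b\asymp\varepsilon^{-8/7}$. Making $\ell/(2\rho)$ an integer costs at most a factor of two in $\rho$.

We can therefore arrange $2\rho^{-2d-1}\le\Lambda$ under the stated hypotheses. Then $a_w\in\mathscr A_\Lambda$ for all $w$ satisfying (4).

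**Reduction:** Take a learner that succeeds with $m$ queries. Given product access to $(K+\Delta_w)^{-1}$, answer its query $f$ with
$$G^V_wf=G^0f+J(K+\Delta_w)^{-1}J^*f.$$
Each answer costs one product. By Theorem 5.3 this solver is $\eta$-accurate, both in $L^2$ and for gradients. With probability at least $2/3$, the output satisfies
$$\|\widehat G-G_w^V\|\le\varepsilon+\eta\le2\varepsilon.$$
Since $\widetilde JG_w^V\widetilde J^*=(K+\Delta_w)^{-1}$, the matrix $\widetilde J\widehat G\widetilde J^*$ estimates this resolvent to within $2\varepsilon b^{-d}$. By (14) and Theorem 3.2, $m>N/2-1$. Inserting the values of $N$ gives the three bounds. ∎
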